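# The Limits of Amortized Model Comparison under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Bayesian model comparison (BMC) compresses a dataset with a summary network and reads model probabilities off the summary. Its failures under misspecification are usually attributed to distribution shift, which self-consistency (SC) training on real data is designed to remove. This paper shows that misspecification has a second cost that no training can remove, and determines it for smooth regression models with $d$ predictors and $n$ observations. In the *closed world*, two pooling layers and $O(d^2\log n)$ bits suffice. In the *open world*, with an arbitrarily small fraction of contaminated observations, there is a sharp threshold in their leverage. Below it, order $\log\log n$ layers are sufficient and, for compact summaries, necessary. This holds even for logistic regression. Above it, a network of any depth needs a summary of nearly linear size in $n$ to beat a coin flip. The threshold is finite exactly when the likelihood is not log-concave. These lower bounds are unconditional and hold with unlimited labeled real data.

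## 1 Introduction

Bayesian model comparison ranks models by their marginal likelihoods. Amortized methods replace these integrals with a network that is trained once and then applied to many datasets. For exchangeable data, the network usually sees the observations through a few pooled sums, as in a Deep Set [1].

Networks trained on simulations can fail when the candidate models are misspecified. Kucharský et al. [2] treat this as an out-of-distribution (OOD) problem. They add an SC loss on unlabeled real datasets and report large gains when the likelihood is available. The supporting theory shows that SC is strictly proper, provided the summary network can learn sufficient statistics [3]. This leaves the central question open: *if amortized BMC works on simulated data, can training on real data make it work under misspecification?*

For architectures of fixed depth, this paper proves that the answer is no. It also determines when additional depth repairs the method, and how much is needed. Table 1 gives an overview.

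**Table 1.** Resources needed for accurate posterior model probabilities. Here $\tau$ is the leverage of the contamination and $\kappa$ is the largest positive curvature of the log-likelihood. The theorems give the ranges of $n$.

| Data | Pooling layers | Summary size in bits | Result |
|---|---|---|---|
| Closed world | 2 suffice | $\tilde O(d^2)$ | Theorem 1 |
| Open world, $\tau\kappa<1$ | $\Theta(\log\log n)$ | $\tilde O(d^2)$ | Theorem 2 |
| Open world, $\tau\kappa>1$ | any number | at least $n/(d\,\mathrm{polylog}\,n)$ | Theorem 3 |

## 2 Bayesian model comparison

An observation is a pair $z=(x,y)$. In simulations, $x\sim N(0,I_d)$ and $y\sim p(\cdot\mid\langle x,\theta\rangle)$.

The predictors form three groups of size $d/3$. One group is shared, and each of two models $M_0,M_1$ has one private group. Let $V_j\subset\mathbb R^d$ be the coefficient space of $M_j$. Its prior $\pi_j$ is $N(0,I/d)$ on $V_j$, conditioned on $|\theta|\le3$. The models have equal prior probability. Put

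$$
\ell(t,y)=\log\frac{p(y\mid t)}{p(y\mid 0)},\qquad 
\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\ell(\langle x_i,\theta\rangle,y_i),\qquad 
Z_j=\int e^{n\mathcal L_n}\,d\pi_j .
$$

Up to a common factor, the $Z_j$ are the marginal likelihoods. The Bayes factor is $\mathrm{BF}=Z_1/Z_0$, and the posterior model probabilities (PMPs) are $Z_j/(Z_0+Z_1)$.

The likelihood is positive, does not depend on $d$ or $n$, and satisfies three conditions.

- **A1.** Each $t$-derivative of $\ell$ of order at least one is bounded, uniformly in $(t,y)$.
- **A2.** Some statistic $\psi(y)\in[-1,1]$ has a mean $m(t)=\mathbb E_t\psi$ with $m'(t)>0$ for all $t$.
- **A3.** For every $y$ and $s$ there is a $y'$ such that $\ell(\cdot,y')-\ell(s+\cdot,y)$ is constant.

Examples are linear regression with Student-$t$ or logistic noise, and logistic regression with or without a lapse rate. In the binary examples, A3 holds when $y$ also records a Gaussian offset of the linear predictor. Only the lower bounds use A3.

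With primes denoting derivatives in $t$, define

$$
J(t)=-\mathbb E_t\,\ell''(t,y),\qquad 
\mathcal I(\theta)=\mathbb E\big[J(\langle x,\theta\rangle)xx^\top\big],\qquad 
\kappa=\max\Big\{0,\ \sup_{t,y}\ell''(t,y)\Big\}.
$$

Thus $\mathcal I$ is the Fisher information, and $\kappa=0$ exactly when the likelihood is log-concave in $t$.

Throughout, $d\to\infty$ and $n\ge d^6$. Positive constants $c,C$ may depend on the likelihood and on the fixed parameters of a statement, but never on $d$ or $n$.

## 3 Amortized Bayesian inference and model comparison

### 3.1 Set networks

A *set network of depth $L$* computes

$$
s_l=\sum_{i=1}^n f_l(z_i;\,s_1,\dots,s_{l-1}),\qquad l=1,\dots,L,
$$

and returns $\Psi(s_1,\dots,s_L)$. Each $f_l$ outputs a vector of fixed-point numbers. The *size* of the network is the total number of bits in the registers for $s_1,\dots,s_L$, which must also accommodate partial sums.

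The maps $f_l$ and $\Psi$ are arbitrary and may share a random seed. Their parameter counts and running times are unrestricted. The definition covers Deep Sets with equivariant layers, and attention onto inducing points. The lower bounds also apply to max pooling.

### 3.2 Direct and indirect approaches

A classifier for PMPs on a pooled summary is a set network. So is an evidence network evaluated through sums over observations. The indirect estimators of [2] draw parameters from a posterior network and evaluate the exact or surrogate log-likelihood at the draws. When the surrogate acts on single observations, either evaluation is one further pooling layer.

### 3.3 Misspecification and OOD data

A random dataset is *$(\eta,\tau,\Gamma)$-contaminated* if it has two parts. The first consists of $n_0$ independent draws from the model at some $\theta^*\in V_0\cup V_1$ with $|\theta^*|\le2$, where $n_0$ is independent of these draws. The remaining observations are arbitrary, subject to the following bounds holding with probability $1-o(1)$:

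$$
n-n_0\le\eta n,\qquad 
\frac1n\sum_{\rm rest}x_ix_i^\top\preceq\tau\,\mathcal I(\theta^*),\qquad 
\sup_{|u|=1}\frac1n\sum_{\rm rest}|\langle x_i,u\rangle|^3\le\Gamma .
$$

A *population* generates a dataset by drawing a law at random and then drawing $n$ independent observations from that law. One may think of a population of participants or countries.

A population *defeats* a class of networks if both of the following hold:

1. With probability $1-o(1)$, the evidence is decisive: $|\log\mathrm{BF}|\ge d\log^2n$.
2. Every network in the class finds the sign of $\log\mathrm{BF}$ with probability at most $0.51$.

### 3.4 Self-consistency

The SC loss of an approximate posterior $q$ on a dataset is

$$
\operatorname{Var}_{\theta\sim q}\big[\log\pi_j(\theta)+n\mathcal L_n(\theta)-\log q(\theta)\big].
$$

Training with this loss selects the maps $f_l$ and $\Psi$. A defeating population defeats every such selection, including one made with full knowledge of the population. The resulting error is therefore not caused by distribution shift.

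## 4 Related work

SC losses were introduced in [4], extended to unlabeled data in [3], applied to BMC in [2], and adapted to continual learning in [5]. Misspecification in neural posterior estimation is studied in [6, 7]. Robert et al. [8] showed that insufficient summaries can invalidate Bayes factors. These works give no lower bounds over all learned summaries.

Width lower bounds for Deep Sets appear in [9, 10]. Sanford et al. [11] use communication complexity, including pointer chasing, to separate architectures. There are also lower bounds for compressing logistic regression in one pass [12], for subspace sketches [13], and for linear programming in several passes [14]. Closest in spirit is the communication gap between realizable and agnostic classification [15]. A double-logarithmic lower bound is known for optimization with second-order oracles [16]. The results here concern arbitrary pooled features, independent observations, and every likelihood satisfying A1–A3. They also locate the exact threshold between the two open-world regimes.

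The upper bounds combine familiar ideas: Le Cam's one-step estimator, local concavity of robust regression [17, 18], Newton's method and Laplace's method. The main contribution is the matching lower bounds. Hiding a signal in high Hermite degrees along nearly orthogonal directions follows [19]. Encoding cliques in polynomial optimization on the sphere is due to Nesterov; see [20].

## 5 Three cases

The same pair of models is used in all three cases. Only the data change.

### 5.1 The closed world

When one model is correct, a single moment locates its parameter to nearly $\sqrt{d/n}$ accuracy. A second layer collects the local shape of the likelihood.

**Theorem 1.** *There is a set network of depth $2$ and size $O(d^2\log n)$ with the following property. For every $\theta^*\in V_0\cup V_1$ with $|\theta^*|\le2$, on $n$ draws from the model it returns both PMPs with error $o(1)$, with probability $1-o(1)$.*

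The proof is in Appendix B.

### 5.2 The open world below the threshold

Under contamination, that moment no longer determines the best-fitting parameter accurately enough. The network has to find it by iteration.

**Theorem 2.** *Let $\tau>0$ and $\tau\kappa<1$.*

*(a) There is $\eta_0>0$ such that, for every $\Gamma$ and every $\eta\le\eta_0$, a set network of depth $O(\log\log n)$ and size $O(d^2\log n\log\log n)$ returns both PMPs with error $o(1)$ on $(\eta,\tau,\Gamma)$-contaminated data, with probability $1-o(1)$. For each model to which it gives positive probability, it also returns an approximate posterior with SC loss $O(d^3/n)$.*

*(b) Fix any $\eta,\Gamma>0$ and any integer $a\ge1$. For $n\le2^d$, some $(\eta,\tau,\Gamma)$-contaminated population defeats all set networks of size at most $d^a$ and depth at most*

$$
c\log\frac{\log n}{\log d}-C .
$$

*(c) For $n\le d^a$, some such population defeats all networks of depth one and size at most $n/(d\log^Cn)$.*

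For $e^{(\log d)^2}\le n\le2^d$, the depth in (b) is of order $\log\log n$. Part (a) then has optimal depth, up to a constant factor, among all networks of size $\mathrm{poly}(d,\log n)$. Part (b) does not rely on multimodality, since it applies to log-concave likelihoods.

The proof of (b) arranges for each block of coefficients to determine the next through a high-order moment of the contamination. A compact summary cannot store all these moments, so it must discover the blocks in sequence. See Appendix C.

### 5.3 The open world above the threshold

When $\tau\kappa>1$, the contamination can reverse the curvature of the expected log-likelihood. Its maximizers then include a whole sphere, on which very small features of the data decide the comparison.

**Theorem 3.** *Let $\tau\kappa>1$. For every $\eta>0$ there is a $\Gamma$ for which the following hold.*

*(a) For every fixed $a$ and $n\le d^a$, some $(\eta,\tau,\Gamma)$-contaminated population defeats all set networks of size at most $n/(d\log^Cn)$, whatever their depth.*

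*(b) Suppose the model can be simulated in polynomial time, and let $n=d^6$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size circuits reading the rounded dataset find the sign of $\log\mathrm{BF}$ with probability $2/3$ under every $(\eta,\tau,\Gamma)$-contaminated i.i.d. law.*

For $n=d^a$, the bound in (a) is $n^{1-1/a-o(1)}$ bits, whereas the raw data have $O(n^{1+1/a})$ entries. The proof is in Appendix D.

For Student-$t$ noise with $\nu$ degrees of freedom, $J=(\nu+1)/(\nu+3)$ and $\kappa=(\nu+1)/(8\nu)$. The transition therefore occurs at

$$
\Big\|\frac1n\sum_{\rm rest}x_ix_i^\top\Big\|=\frac{8\nu}{\nu+3}.
$$

## 6 Discussion & Limitations

The results separate distribution shift from the difficulty of the inference problem itself. SC training addresses the first. Misspecification also increases the second, even when the real data are fully represented in training. On the defeating populations, every estimator in the stated classes misses one of the two log marginal likelihoods by at least $\frac12d\log^2n$, with probability at least $0.49-o(1)$.

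The statements are asymptotic, and the threshold is sharp in the limit of a small contamination fraction. The hard populations are constructed for the proof, and the depth bound grows slowly. The results thus neither contradict nor explain the low-dimensional experiments in [2].

Full self-attention keeps a state for each observation and is covered only by Theorem 3(b). The upper bounds use likelihood derivatives and do not show that gradient training finds the networks. Positive results without a likelihood are outside the scope of this paper.

## 7 Conclusion

For the regression models considered here, a compact network of fixed depth is enough in the closed world and is not enough in the open world, under any loss. Below the leverage threshold, the remedy is to alternate between updating the posterior and revisiting the data, about $\log\log n$ times. Above it, no compact pooled summary works in general. This supports pairing SC training with iterative summary networks, and checking leverage when the likelihood is not log-concave.

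## References

1. Zaheer et al. Deep sets. NeurIPS, 2017.
2. Kucharský, Mishra, Habermann, Radev, Bürkner. Improving the accuracy of amortized model comparison with self-consistency. arXiv:2508.20614.
3. Mishra, Habermann, Schmitt, Radev, Bürkner. Robust amortized Bayesian inference with self-consistency losses on unlabeled data. arXiv:2501.13483.
4. Schmitt et al. Leveraging self-consistency for data-efficient amortized Bayesian inference. arXiv:2310.04395.
5. Mishra, Kucharský, Bürkner. Unsupervised continual learning for amortized Bayesian inference. arXiv:2602.22884.
6. Frazier, Kelly, Drovandi, Warne. The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.
7. Kelly, Frazier, Warne, Drovandi. Preconditioned robust neural posterior estimation for misspecified simulators. arXiv:2602.18004.
8. Robert, Cornuet, Marin, Pillai. Lack of confidence in approximate Bayesian computation model choice. PNAS, 2011.
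9. Wagstaff et al. On the limitations of representing functions on sets. ICML, 2019.
10. Zweig, Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.
11. Sanford, Hsu, Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
12. Munteanu, Schwiegelshohn, Sohler, Woodruff. On coresets for logistic regression. NeurIPS, 2018.
13. Li, Wang, Woodruff. Tight bounds for the subspace sketch problem with applications. SODA, 2020.
14. Assadi, Karpov, Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
15. Kane, Livni, Moran, Yehudayoff. On communication complexity of classification problems. COLT, 2019.
16. Arjevani, Shamir, Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program., 2019.
17. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. Ann. Statist., 2017.
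18. Mei, Bai, Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.
19. Diakonikolas, Kane, Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
20. Hillar, Lim. Most tensor problems are NP-hard. J. ACM, 2013.
21. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
22. Kremer, Nisan, Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.
23. Nisan, Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
24. Kalyanasundaram, Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
25. Motzkin, Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

## Appendix A: Tools shared by the three cases

Write $\delta=\sqrt{d\log n/n}$. Since $n\ge d^6$, we have $n\delta^3=o(1)$. The letter $G$ denotes a standard normal scalar.

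### A.1 The likelihood surface

**Lemma 1.** *Let the observations be i.i.d., with $\mathbb E\exp(\langle x,u\rangle^2/C)\le2$ for all unit $u$. With probability $1-o(1)$:*

- *The values, gradients and Hessians of $\mathcal L_n$ and $\mathbb E\mathcal L_n$ differ by at most $C\delta$ on $|\theta|\le3$.*
- *The sample mean of $\psi(y)x$ is within $C\delta$ of its expectation.*
- *The sample means of $|\langle x,u\rangle|^2$ and $|\langle x,u\rangle|^3$ are within $o(1)$ of their expectations, uniformly over unit $u$.*

*Proof.* By A1, the first two directional derivatives of each summand are subexponential with bounded norm. So are $\psi(y)\langle x,u\rangle$ and $\langle x,u\rangle^2$. Apply Bernstein's inequality on $1/n$-nets for $\theta$ and $u$, which have $e^{O(d\log n)}$ points.

With probability $1-o(1)$, all $|x_i|\le C\sqrt{d\log n}$. The discretization error is then $O((d\log n)^{3/2}/n)=o(\delta)$. For the cubes, Hoeffding's inequality after this truncation gives error $O((d\log n)^{3/2}\delta)=o(1)$. The bound on values follows from the bound on gradients, since $\mathcal L_n(0)=0$. ∎

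Whenever $n^{-1}\sum x_ix_i^\top\preceq CI$, the function $\mathcal L_n$ is $C$-Lipschitz. Every ball of radius $1/n$ centered in the support of $\pi_j$ has prior mass at least $e^{-Cd\log n}$. Hence

$$
\log Z_j=n\max_{\theta\in V_j,\ |\theta|\le3}\mathcal L_n(\theta)+O(d\log n).\tag{1}
$$

Put $\mu(\theta)=\mathbb E[m(\langle x,\theta\rangle)x]$. Let $\hat\theta$ minimize $|\mu(\theta)-n^{-1}\sum_i\psi(y_i)x_i|$ over $|\theta|\le3$. This is a scalar problem, because $\mu$ commutes with rotations.

**Lemma 2.** *Let $\tau\kappa<1$. There are positive $r_0\le1/4$, $\eta_0$, $c$ and $C$, depending only on the likelihood and $\tau$, such that the following hold with probability $1-o(1)$ for contaminated data with $\eta\le\eta_0$. Here $\zeta=\sqrt\eta+\delta$.*

1. *$-CI\preceq\nabla^2\mathcal L_n\preceq-cI$ on the ball $B(\theta^*,r_0)$, and $\nabla^2\mathcal L_n$ is $C(1+\Gamma)$-Lipschitz everywhere.*
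2. *$|\nabla\mathcal L_n(\theta^*)|\le C\zeta$, and for $|\theta|\le3$,*
$$
\mathcal L_n(\theta)-\mathcal L_n(\theta^*)\le-c|\theta-\theta^*|^2+C\zeta|\theta-\theta^*|.
$$
3. *$|\hat\theta-\theta^*|\le C\zeta$.*

*Proof.* For positive bounded continuous $h$, the eigenvalues of $\mathbb E[h(\langle x,\theta\rangle)xx^\top]$ are $\mathbb Eh(|\theta|G)$ and $\mathbb E[h(|\theta|G)G^2]$. They lie between two positive constants when $|\theta|\le3$. Apply this to $h=m'$, and to $h=J$, which satisfies $J\ge(m')^2$ by Cauchy–Schwarz. We obtain

$$
|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|,\qquad cI\preceq\mathcal I(\theta)\preceq CI .
$$

Let $\mathcal L$ be the expected log-likelihood of a clean observation. Pinsker's and Bessel's inequalities give

$$
\mathcal L(\theta^*)-\mathcal L(\theta)\ge\tfrac12\mathbb E\big[m(\langle x,\theta\rangle)-m(\langle x,\theta^*\rangle)\big]^2\ge\tfrac12|\mu(\theta)-\mu(\theta^*)|^2\ge c|\theta-\theta^*|^2.\tag{2}
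$$

By Cauchy–Schwarz, $n^{-1}\sum_{\rm rest}|\langle x_i,u\rangle|\le C\sqrt\eta$ for unit $u$. So the contamination contributes at most $C\sqrt\eta$ to the gradient and to the moment defining $\hat\theta$. Together with (2) and Lemma 1 for the clean part, this proves items 2 and 3.

The Hessian of $\mathcal L$ is $C$-Lipschitz and equals $-\mathcal I(\theta^*)$ at $\theta^*$. Since $\ell''\le\kappa$,

$$
\nabla^2\mathcal L_n(\theta)\preceq-(1-\eta-\tau\kappa)\,\mathcal I(\theta^*)+C(|\theta-\theta^*|+\delta)I .
$$

This is at most $-cI$ on $B(\theta^*,r_0)$ for small $r_0$ and $\eta_0$. The rest of item 1 follows from A1 and the second and third moment bounds. ∎

**Lemma 3.** *Let $Q$ be the quadratic Taylor polynomial of $\mathcal L_n$ at a point $\bar\theta$ with $|\bar\theta|\le5/2$, and let $\nabla^2\mathcal L_n$ be $O(1)$-Lipschitz. Suppose that $\mathcal L_n$ on the support of $\pi_j$, and $Q$ on $V_j$, are both at most*

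$$
\mathcal L_n(\bar\theta)-c|\theta-\bar\theta|^2+C\delta^2 .
$$

*Let $\hat Z_j$ be the Gaussian integral of $e^{nQ}$ against the density formula of $\pi_j$, extended to all of $V_j$. Then, for every fixed $A$,*

$$
|\hat Z_j-Z_j|\le o(Z_j)+\exp\big(n\mathcal L_n(\bar\theta)-Ad\log n\big).
$$

*Proof.* Split both integrals at $|\theta-\bar\theta|=A'\delta$. Inside, $n|\mathcal L_n-Q|=O(n\delta^3)=o(1)$. Outside, both exponents are at most $n\mathcal L_n(\bar\theta)-(cA'^2-C)d\log n$. The extended prior has mass at most $9/8$ by Markov's inequality. Take $A'$ large. ∎

### A.2 Planting a polynomial in the likelihood

For a polynomial $g$ without constant term, define $g^\circ$ by replacing each monomial $x^\alpha$ with the product of monic Hermite polynomials $\mathrm{He}_\alpha(x)$. All $L^2$ norms refer to $N(0,I_d)$. If $g(u)=\langle T,u^{\otimes k}\rangle$, then $\|g^\circ\|_2^2\le k!\,\|T\|_F^2$.

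Fix $k$. Call $g$ *small* if $\deg g\le k$ and $\|g^\circ\|_2\le(\log n)^{-k}$. For small $g$, let $P_g$ have density proportional to

$$
(1+g^\circ)\,\mathbf 1\{|g^\circ|\le1/2\}
$$

with respect to $N(0,I_d)$.

Fix $\gamma\in(0,1)$, $\lambda>0$ and a response $y_0$, and write $\varphi=\ell(\cdot,y_0)$. Let $R_g$ be the following law of one observation. With probability $1-\gamma$, draw from the model at $\theta^*=0$. Otherwise return $(\lambda\xi,y_0)$ with $\xi\sim P_g$.

**Lemma 4.** *Let $g_A,g_B$ be small, and let $g^{(h)}$ be the degree-$h$ part of $g=(g_A+g_B)/2$. Draw $n$ observations from $(R_{g_A}+R_{g_B})/2$. With probability $1-o(1)$, uniformly in $g_A,g_B$, the values and gradients of $\mathcal L_n$ are within $C\delta$ on $|\theta|\le3$ of those of*

$$
\Lambda(\theta)=F(|\theta|)+\sum_{h=1}^kH_h(|\theta|)\,g^{(h)}(\theta),
$$

*where, with $Y\sim p(\cdot\mid0)$ independent of $G$,*

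$$
F(\rho)=(1-\gamma)\,\mathbb E\ell(\rho G,Y)+\gamma\,\mathbb E\varphi(\lambda\rho G),\qquad 
H_h(\rho)=\gamma\lambda^h\,\mathbb E\varphi^{(h)}(\lambda\rho G).
$$

*The data are $(2\gamma,\tau,4\gamma\lambda^3)$-contaminated for every $\tau>\gamma\lambda^2/J(0)$.*

*Proof.* For a polynomial $f$ of degree at most $k$, Gaussian hypercontractivity [21] gives $\|f\|_4\le C\|f\|_2$ and

$$
\Pr(|f|>t\|f\|_2)\le e^{-ct^{2/k}}\qquad(t\ge2).
$$

The truncation in $P_{g_A}$ therefore removes Gaussian mass at most $e^{-c\log^2n}$. Its density is at most $2$ and is within $n^{-2}$ of $1+g_A^\circ$ in $L^2$. The same holds for $g_B$.

For standard normal $\xi$, integration by parts gives

$$
\mathbb E\big[\mathrm{He}_\alpha(\xi)\,\varphi(\langle\xi,w\rangle)\big]=w^\alpha\,\mathbb E\varphi^{(|\alpha|)}(|w|G).
$$

With the untruncated densities, the expected log-likelihood is thus exactly $\Lambda$. By Cauchy–Schwarz and A1, truncation changes its value and gradient by $O(n^{-2})$. Now apply Lemma 1.

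Both densities are within $o(1)$ of $1$ in $L^2$. Their directional moments of orders two and three are therefore Gaussian up to $o(1)$. Lemma 1, applied with the clean covariates set to zero, gives the last claim. ∎

The functions $F$ and $H_h$ are smooth and even, and do not depend on $d$ or $n$. Also $F(0)=0$ and

$$
F''(0)=-(1-\gamma)J(0)+\gamma\lambda^2\varphi''(0).\tag{3}
$$

**Lemma 5.** *Fix $a\ge1$, and let $N\le d^a$ and $D\ge d^{0.9}$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^D$ such that, for each fixed $q\ge8a+8$, uniformly over unit $u$ and indices $p$,*

$$
\sum_i|\langle v_i,u\rangle|^q\le1+o(1),\qquad 
\sum_{i\ne p}|\langle v_i,u\rangle|^q\le\big(1-\langle v_p,u\rangle^2\big)^{q/2}+o(1).
$$

*For integer $q$ and vectors $|e_i|\le1$, the polynomial $g(u,w)=\sum_i\langle v_i,u\rangle^q\langle e_i,w\rangle$ satisfies $\|g^\circ\|_2\le C\sqrt N$.*

*Proof.* By Hoeffding's inequality, random normalized sign vectors have all pairwise inner products at most $d^{-1/3}$ in absolute value, with probability $1-o(1)$. Gershgorin's theorem then gives, for any index set $S$,

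$$
\sum_{i\in S}\langle v_i,u\rangle^2\le1+|S|d^{-1/3}.
$$

Take $S=\{i:|\langle v_i,u\rangle|\ge d^{-1/8}\}$. A subset of $S$ of size $\lceil2d^{1/4}\rceil$ would violate this bound, so $|S|=O(d^{1/4})$. The squared inner products over $S\cup\{p\}$ therefore sum to at most $1+o(1)$. The other indices contribute at most $Nd^{-q/8}=o(1)$ to the sum of $q$th powers. Both inequalities follow.

The tensor of $g$ has squared Frobenius norm at most $\sum_{i,j}|\langle v_i,v_j\rangle|^q\le2N$. ∎

### A.3 From networks to communication

The following bounds hold for public-coin protocols with error $1/3$.

- **Index** [22]. Alice holds $\sigma\in\{0,1\}^N$ and Bob holds $p\in[N]$. Finding $\sigma(p)$ after a single message from Alice requires $\Omega(N)$ bits.
- **Pointer chasing** [23]. The players hold $f_A,f_B:[N]\to[N]$. Let $p_0=1$ and $p_{j+1}=f_j(p_j)$, where $f_j=f_A$ for even $j$ and $f_j=f_B$ for odd $j$. Finding the parity of $p_s$ with at most $s-2$ messages requires $\Omega(N/s^2)-O(s\log N)$ bits.
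- **Disjointness** [24]. Deciding whether two subsets of $[N]$ intersect requires $\Omega(N)$ bits, with any number of messages.

**Lemma 6.** *Suppose each player's input determines a small polynomial, $g_A$ or $g_B$. Suppose that for the data of Lemma 4, with probability $1-o(1)$ uniformly over inputs, $|\log\mathrm{BF}|\ge d\log^2n$ and its sign gives the answer. If the problem requires $R$ bits with $L+1$ messages, then some population defeats all networks of depth at most $L$ and size at most $cR$. For $L=1$, a bound for one-way protocols suffices.*

*Proof.* Public fair coins assign each observation to a player. The owner draws it from $R_{g_A}$ or $R_{g_B}$, respectively. This produces the required i.i.d. dataset.

Alice sends her partial sum for layer 1. Bob replies with his partial sums for layers 1 and 2, Alice sends hers for layers 2 and 3, and so on. A network of size $B$ is evaluated with $L+1$ messages and $2B$ bits. If $L=1$, Bob knows the output after the first message.

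A constant number of parallel repetitions raises success probability $0.505$ to $2/3$. By Yao's minimax principle, there is therefore an input distribution on which every such protocol with $2cR$ bits succeeds with probability at most $0.505$. Use this distribution to draw the law of the data. A network matching the sign of $\log\mathrm{BF}$ with probability above $0.51$ would give success probability at least $0.51-o(1)$, a contradiction. ∎

## Appendix B: The closed world

*Proof of Theorem 1.* The first layer pools $\psi(y)x$, which determines $\hat\theta$. The second pools the value, gradient and Hessian of $\mathcal L_n$ at $\hat\theta$.

Lemma 2 with $\eta=0$ gives $|\hat\theta-\theta^*|\le C\delta$, $|\nabla\mathcal L_n(\hat\theta)|\le C\delta$ and $|\mathcal L_n(\hat\theta)-\mathcal L_n(\theta^*)|\le C\delta^2$. Its first two items then give the hypotheses of Lemma 3 for both models, with $\bar\theta=\hat\theta$.

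By (1), the correct model has $\log Z_j\ge n\mathcal L_n(\hat\theta)-Cd\log n$. Taking $A$ large in Lemma 3 yields $|\hat Z_j-Z_j|=o(Z_0+Z_1)$ for both $j$. Hence both PMPs have error $o(1)$.

Each layer pools $O(d^2)$ features, which are bounded by a polynomial in $n$ with probability $1-o(1)$. Rounding them to multiples of $n^{-3}$ preserves all these estimates and uses $O(\log n)$ bits per register. ∎

## Appendix C: Below the threshold

### C.1 Proof of Theorem 2(a)

Let $r=C_1\sqrt{\eta_0}$ with $C_1$ large. By Lemma 2, $|\hat\theta-\theta^*|\le r$, and $\mathcal L_n\le\mathcal L_n(\theta^*)-cr^2$ outside $B(\theta^*,r)$. Decrease $\eta_0$ so that $r/r_0$ is sufficiently small.

If $\operatorname{dist}(\hat\theta,V_j)>2r$, set $\hat Z_j=0$. Then $V_j$ misses $B(\theta^*,r)$, so by (1) its true PMP is at most $e^{-cnr^2+Cd\log n}=o(1)$. The model containing $\theta^*$ is never discarded.

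Otherwise $V_j$ contains a point within $3r$ of $\theta^*$, at which $\mathcal L_n\ge\mathcal L_n(\theta^*)-Cr^2$. By item 2 of Lemma 2, the maximizer $\tilde\theta_j$ of $\mathcal L_n$ on the support of $\pi_j$ lies within $Cr$ of $\theta^*$. Strong concavity inside $B(\theta^*,r_0)$, and item 2 outside it, give

$$
\mathcal L_n(\theta)\le\mathcal L_n(\tilde\theta_j)-c|\theta-\tilde\theta_j|^2\quad\text{on the support of }\pi_j.\tag{4}
$$

Start at the projection of $\hat\theta$ onto $V_j$. Gradient ascent within $V_j$, with a small constant step, contracts the distance to $\tilde\theta_j$ by a constant factor and stays in $B(\theta^*,r_0)$. A Newton step maps distance $e$ to at most $C(1+\Gamma)e^2$. So $O_\Gamma(1)$ gradient steps followed by $O(\log\log n)$ Newton steps reach a point $\bar\theta$ within $1/n$ of $\tilde\theta_j$. Each step is one pooling layer. Rounding as in Appendix B adds only $O(dn^{-3})$ per step.

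A final layer computes $Q$ at $\bar\theta$. By (4), Lemma 3 and (1), $\hat Z_j=(1+o(1))Z_j$. This proves the claim about PMPs.

For $q\propto\pi_je^{nQ}$, the SC loss is at most

$$
n^2\,\mathbb E_q(\mathcal L_n-Q)^2\le Cn^2\,\mathbb E_q|\theta-\bar\theta|^6=O(d^3/n).
$$

The last step holds because $q$ is a Gaussian with covariance at most $CI/n$ and mean $\bar\theta+O(d/n)$, conditioned on an event of probability $1-o(1)$. ∎

### C.2 A chain of coefficients

Put $q=8a+17$ and $k=q+1$. Since $J(0)>0$, some $\ell(\cdot,y)$ is not affine. Being Lipschitz, it is not a polynomial. Its $k$th derivative is thus nonzero on an interval, and its first derivative cannot vanish throughout that interval. By A3, we may choose $y_0$ with

$$
\varphi'(0)\ne0,\qquad\varphi^{(k)}(0)\ne0 .
$$

Take $\lambda=1$. Choose $\gamma$ small enough for the following to hold:

- The data of Lemma 4 are $(\eta,\tau,\Gamma)$-contaminated.
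- Lemma 2 applies, with $\mathcal L_n(\theta)<0$ for $r_0\le|\theta|\le3$.
- $F(\rho)\le-c\rho^2$ on $[0,3]$. This is possible by (2), since $|\mathbb E\varphi(\rho G)|\le C\rho^2$.

Let $0\le s\le\log d$ and $N\le d^{a+1}$. Among the shared coefficients, take blocks $u_0,\dots,u_s$ of dimension $\lfloor d/(3s+3)\rfloor$. Use the vectors of Lemma 5 in each block. That lemma applies with both exponents $q$ and $q-1$. Let $b_j$ be one private coefficient of $M_j$.

Given a start $p_0\in[N]$, maps $f_j:[N]\to[N]$ and labels $\sigma:[N]\to\{0,1\}$, set $p_{j+1}=f_j(p_j)$. Plant the polynomial

$$
g=\varepsilon_0\langle v_{p_0},u_0\rangle
+\varepsilon\sum_{j<s}\sum_i\langle v_i,u_j\rangle^q\langle v_{f_j(i)},u_{j+1}\rangle
+\varepsilon\sum_i\langle v_i,u_s\rangle^q\,b_{\sigma(i)},\tag{5}
$$

where $0<\varepsilon\le\varepsilon_0$ and $(s+2)\varepsilon_0=o(1)$.

**Lemma 7.** *For a sufficiently small constant $c$, define $t_0=c\varepsilon_0$ and $t_{j+1}=c\varepsilon t_j^q$. If $t_{s+1}\ge\delta\log n$, then with probability $1-o(1)$ the log Bayes factor favors $M_{\sigma(p_s)}$ by at least $d\log^2n$.*

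*Proof.* Let $\theta^\dagger$ maximize $\Lambda$ over the full ball $|\theta|\le3$. By Lemma 5,

$$
0\le\Lambda(\theta^\dagger)\le-c|\theta^\dagger|^2+C(s+2)\varepsilon_0|\theta^\dagger|,
$$

so $|\theta^\dagger|=o(1)$. Since $F$ and $H_h$ are smooth and even, the gradients of the radial factors are bounded multiples of $\theta$. Stationarity therefore reads

$$
\omega\,\theta^\dagger=H_1\nabla g^{(1)}+H_k\nabla g^{(k)}(\theta^\dagger),\tag{6}
$$

with a scalar $\omega=-F''(0)+o(1)\ge c$. Here $H_1$ and $H_k$ are evaluated at $|\theta^\dagger|$, and their absolute values lie between two positive constants.

From now on, $u_j$ and $b_j$ denote the coordinates of $\theta^\dagger$. Consider the term of (5) in which $u_j$ is raised to the power $q$. By Lemma 5, its gradient in $u_j$ has norm at most

$$
2q\varepsilon\,|u_j|^{q-1}|\theta^\dagger|=o(|u_j|).
$$

So (6) gives, uniformly in $j$,

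$$
\begin{aligned}
\omega u_0+o(|u_0|)&=\varepsilon_0H_1v_{p_0},\\
\omega u_{j+1}+o(|u_{j+1}|)&=\varepsilon H_k\sum_i\langle v_i,u_j\rangle^q\,v_{f_j(i)} .
\end{aligned}
$$

Let $e_j$ be the sine of the angle between $u_j$ and the line through $v_{p_j}$. In the last sum, the term $i=p_j$ has norm $(1-e_j^2)^{q/2}|u_j|^q$. By Lemma 5, the other terms have total norm at most $(e_j^q+o(1))|u_j|^q$.

Hence there is $\chi=o(1)$, independent of $j$, such that $e_0\le\chi$ and $e_{j+1}\le Ce_j^q+\chi$ whenever $e_j\le1/2$. Induction gives $e_j\le2\chi$ and $|u_j|\ge t_j$ for every $j$.

For $h=0,1$, equation (6) also gives

$$
\omega b_h=\varepsilon H_k\sum_{i:\,\sigma(i)=h}\langle v_i,u_s\rangle^q .
$$

Let $w=\sigma(p_s)$ and $b=|b_w|$. Then $b\ge t_{s+1}$ and $|b_{1-w}|=o(b)$. All other private coordinates vanish by (6). Thus

$$
\operatorname{dist}(\theta^\dagger,V_w)=o(b),\qquad\operatorname{dist}(\theta^\dagger,V_{1-w})=b .
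$$

Lemma 4 gives $|\nabla\mathcal L_n(\theta^\dagger)|\le C\delta=o(b)$. Each model's maximum lies in $B(0,r_0)$, because $\mathcal L_n(0)=0$. By the Hessian bounds of Lemma 2, the maximum for $M_w$ is at least $\mathcal L_n(\theta^\dagger)-o(b^2)$. The maximum for the other model is at most $\mathcal L_n(\theta^\dagger)-cb^2$.

By (1), the log Bayes factor in favor of $M_w$ is at least

$$
cnb^2-Cd\log n\ge cd\log^3n-Cd\log n\ge d\log^2n .\qquad∎
$$

### C.3 Proof of Theorem 2(b)

Take $N=d^{a+1}$, $\sigma(i)=i\bmod2$ and $\varepsilon=\varepsilon_0=d^{-(a+k+1)}$. Let the $f_j$ be the maps in pointer chasing.

Each player's polynomial consists of the public terms of (5) and twice the terms involving that player's map. Their average is (5). By Lemma 5, their Hermite norms are at most $C(s+2)\varepsilon\sqrt N\le d^{-k}$. Both are small because $\log n\le d$.

For large $d$, we have $t_0\ge\varepsilon^2$ and $t_{j+1}\ge\varepsilon^2t_j^q$. Hence $t_{s+1}\ge\varepsilon^{4q^{s+1}}$. Choose the largest integer $s$ with

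$$
q^{s+1}\le\frac{\log n}{16(a+k+1)\log d}.
$$

If $s<4$, the claim is vacuous for large enough $C$. Otherwise $s\le\log d$ and $t_{s+1}\ge n^{-1/4}\ge\delta\log n$.

By Lemma 7, the Bayes factor reveals the parity of $p_s$. Since $N/s^2\gg d^a$, Lemma 6 gives a population that defeats all networks of size $d^a$ and depth at most $s-3$. Finally,

$$
s-3\ge\frac{\log(\log n/\log d)}{\log q}-C .\qquad∎
$$

### C.4 Proof of Theorem 2(c)

Take $s=0$. Alice holds $\sigma$ and Bob holds $p_0$, as in the index problem. Each uses twice the corresponding term of (5). Set

$$
\varepsilon_0=(\log n)^{-k-1},\qquad 
\varepsilon=\delta(\log n)^2\varepsilon_0^{-q},\qquad 
N=\big\lfloor\varepsilon^{-2}(\log n)^{-2k-2}\big\rfloor .
$$

Both polynomials are small by Lemma 5, and $t_1\ge\delta\log n$. Moreover $n/(d\log^Cn)\le N\le n\le d^a$. Lemmas 6 and 7 finish the proof. ∎

## Appendix D: Above the threshold

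### D.1 The Bayes factor compares two polynomial maxima

Put $\gamma=\min(\eta,1)/2$. Since $\tau\kappa>1$, A3 provides $y_0$ with $\tau\varphi''(0)>1$. Choose $\lambda$ such that

$$
\frac1{\varphi''(0)}<\frac{\gamma\lambda^2}{J(0)}<\tau,
$$

and let $\Gamma=4\gamma\lambda^3$. The data of Lemma 4 are then $(\eta,\tau,\Gamma)$-contaminated. By (3), $F''(0)>0$, so $F$ attains its maximum over $[0,3]$ at some $\rho_0>0$.

The function $\varphi(\lambda\rho_0\,\cdot)$ is Lipschitz and not affine, so infinitely many of its Hermite coefficients are nonzero. Since

$$
\gamma\,\mathbb E\big[\mathrm{He}_k(G)\,\varphi(\lambda\rho_0G)\big]=\rho_0^kH_k(\rho_0),
$$

there are arbitrarily large $k$ with $H_k(\rho_0)\ne0$.

Fix such a $k$. Let $g$ be homogeneous of degree $k$, with range $[-m_j,m_j]$ on the unit sphere of $V_j$. The maximum of $\Lambda$ on the support of $\pi_j$ is then $\Phi(m_j)$, where

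$$
\Phi(t)=\max_{0\le\rho\le3}\big\{F(\rho)+t\rho^k|H_k(\rho)|\big\}.
$$

The function $\Phi$ is convex, and $\Phi(t)\ge\Phi(0)+t\rho_0^k|H_k(\rho_0)|$. Its slope on $[0,\infty)$ is therefore at least a positive constant. By Lemma 4 and (1), with probability $1-o(1)$ the log Bayes factor in favor of the model with the larger $m_j$ is at least

$$
cn|m_1-m_0|-Cn\delta .\tag{7}
$$

### D.2 Proof of Theorem 3(a)

Choose $k$ as above with $q=k-1\ge8a+8$. Put

$$
\varepsilon=\delta\log n,\qquad N=\big\lfloor n/(d\log^{2k+4}n)\big\rfloor .
$$

Write the private coefficients of $M_j$ as $(b_j,u_j)\in\mathbb R\times\mathbb R^{d/3-1}$. For Alice's set $A\subset[N]$, let

$$
g_A=2\varepsilon\,b_1\sum_{i\in A}\langle v_i,u_1\rangle^q+\tfrac32\varepsilon\,b_0\langle v_1,u_0\rangle^q .
$$

Define $g_B$ in the same way from Bob's set $B$. Both are small, since $C\varepsilon\sqrt N\le(\log n)^{-k}$. Their average has a symmetric range on each unit sphere, because its restriction to $V_j$ is odd in $b_j$.

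Let $\beta=\max\{br^q:b^2+r^2=1\}$. Then $m_0=\frac32\beta\varepsilon$. By Lemma 5,

$$
m_1\le(1+o(1))\beta\varepsilon\ \text{ if }A\cap B=\emptyset,\qquad 
m_1\ge(2-o(1))\beta\varepsilon\ \text{ otherwise}.
$$

For the second bound, take $u_1$ parallel to $v_p$ with $p\in A\cap B$.

By (7), the sign of $\log\mathrm{BF}$ decides disjointness, and $|\log\mathrm{BF}|\ge cn\delta\log n\ge d\log^2n$. Lemma 6, with no restriction on the number of messages, gives a population that defeats all networks of size $cN$. ∎

### D.3 Proof of Theorem 3(b)

Choose $k\ge3$ as in D.1. Take a graph with $N=\lfloor\sqrt d/2\rfloor$ vertices, edge set $E$ and clique number $\omega$. It is NP-hard to decide whether $\omega\ge s$, for a given $s$ with $3\le s\le N$.

Put $h(r)=\sqrt{(1-1/r)/2}$. Cauchy–Schwarz and the Motzkin–Straus theorem [25] give

$$
\max_{|w|=|u|=1}\sum_{\{i,j\}\in E}w_{ij}u_iu_j
=\Big(\max_{|u|=1}\sum_{\{i,j\}\in E}u_i^2u_j^2\Big)^{1/2}=h(\omega).
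$$

Let $t=(h(s-1)+h(s))/2$. Use private coefficients of $M_1$ for the unprimed variables and private coefficients of $M_0$ for the primed ones, and set

$$
g_A=g_B=\frac1d\Big[b_1\cdots b_{k-3}\sum_{\{i,j\}\in E}w_{ij}u_iu_j+t\,b'_1\cdots b'_{k-3}\,w'(u')^2\Big].
$$

Its Hermite norm is $O(d^{-1/2})$, so it is small. The two terms have the same degrees in their respective groups of variables, and they are odd in $w$ and $w'$. Hence $m_1=\beta'h(\omega)/d$ and $m_0=\beta't/d$ for the same constant $\beta'>0$.

It follows that $m_1>m_0$ exactly when $\omega\ge s$. Also $|m_1-m_0|\ge c/d^2\gg\delta$ when $n=d^6$. By (7), the Bayes factor decides the clique problem with probability $1-o(1)$.

The rounded dataset can be generated in polynomial time with total variation error $o(1)$. The clean part is simulated, and $P_{g_A}$ is sampled by rejection from a Gaussian. Circuits as in the statement would therefore place the clique problem in $\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎
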